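\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Deterministic mean field games with control on the acceleration: rough and singular couplings}
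\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider first order mean field games with finite horizon in which the agents control their acceleration at a quadratic cost. For couplings bounded in $C^2$ and H\"older, compactly supported initial data, Achdou, Mannucci, Marchi and Tchou obtained a solution whose density is bounded and transported by the optimal flow. We treat couplings which are merely bounded and continuous, and we allow a singular repulsion between positions in the running cost. Smoothness is replaced by a one-sided mean value inequality, required only on average over the population. This inequality holds for all the Riesz kernels $|x|^{-s}$, $0<s<N$, and it needs neither monotonicity nor a potential structure.

Let the initial distribution have finite entropy and second moment, and be bounded with compact support in the singular case. Then equilibria exist, and each of them solves the mean field game system in a weak sense, has finite entropy at all times, and is given by an almost everywhere injective flow. If the inequality holds pointwise, all the $L^p$ bounds on the density propagate. For Riesz kernels in dimension $N\ge3$, the density is bounded in terms of its initial supremum if and only if $s\le N-2$.
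\end{abstract}

\section{Introduction}
Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe the Nash equilibria of differential games with a continuum of small agents. This paper concerns the deterministic model in which an agent has a position $x\in\R^N$ and a velocity $v\in\R^N$, and chooses its acceleration. Given $T>0$, the value function $u$ and the distribution of states $m$ should satisfy
\begin{equation}\label{MFG}
\left\{\begin{array}{rll}
(i)&-\partial_tu-v\cdot D_xu+\frac12|D_vu|^2=\frac12|v|^2+F[m(t)](x,v)&\text{in }\R^{2N}\times(0,T),\\[2pt]
(ii)&\partial_tm+v\cdot D_xm-\diver_v(m\,D_vu)=0&\text{in }\R^{2N}\times(0,T),\\[2pt]
(iii)&m(0)=m_0,\qquad u(\cdot,T)=G[m(T)]&\text{on }\R^{2N}.
\end{array}\right.
\end{equation}
In the underlying control problem, an agent starting from $(x,v)$ at time $t$ follows the trajectory $\gamma=(\xi,\eta)$ given by
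\begin{equation}\label{dyn}
\xi'=\eta,\qquad\eta'=\alpha,\qquad\gamma(t)=(x,v),
\end{equation}
and selects $\alpha\in L^2(t,T;\R^N)$ so as to minimize
\begin{equation}\label{cost}
\int_t^T\Big(\tfrac12|\alpha(r)|^2+\tfrac12|\eta(r)|^2+F[m(r)](\gamma(r))\Big)dr+G[m(T)](\gamma(T)).
\end{equation}

Achdou, Mannucci, Marchi and Tchou \cite[Theorem 2.1]{AMMT} proved that \eqref{MFG} has a solution with $u$ locally Lipschitz and $m$ bounded, and that $m$ is the push-forward of $m_0$ by the flow of the field $(v,-D_vu)$. They assume in particular that $F[m]$ and $G[m]$ are bounded in $C^2$ uniformly in $m$, and that $m_0$ is H\"older continuous with compact support. (Their running cost $l$ is here included in $F$.) Second derivatives enter twice: the semi-concavity of $u$ gives the bound on $m$, and the Cauchy--Lipschitz theorem for Pontryagin's system prevents optimal trajectories from branching.

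Our purpose is to obtain a density and a flow without any smoothness. The setting has three features.
\begin{enumerate}
\item The couplings may be nowhere differentiable, and $F$ may contain a singular repulsion such as $|x|^{-s}*\rho_m$, where $\rho_m$ is the distribution of positions. Neither semi-concavity nor Pontryagin's principle is available.
\item The game need not be monotone or potential. For instance, the interaction between two agents need not be symmetric.
\item The structural assumption is a mean value inequality: in a frozen cost landscape, a Gaussian displacement of variance $\sigma$ raises the average cost of the population by at most $C\sigma$. For couplings which depend only on positions, its infinitesimal form is $\int\Delta_xF[m]\,dm\le C$.
\end{enumerate}

Suppose that $m_0$ has finite entropy and second moment, and that it is bounded with compact support if a singular kernel is present. Theorem \ref{main} states that equilibria exist and that \emph{every} equilibrium is a weak solution of \eqref{MFG}, has a density with finite entropy, and is given by a flow. If the mean value inequality holds pointwise, Theorem \ref{bounded} propagates the $L^p$ bounds on the density. It contains the theorem of \cite{AMMT}, and extends its full conclusion to the Coulomb repulsion in $\R^3$. Theorem \ref{sharp} marks the limits of these results. The bound $C\sigma$ cannot be replaced by $C\sigma^\theta$ for any $\theta<1$. Moreover, among Riesz kernels in dimension $N\ge3$, the Coulomb kernel is the exact threshold for a bound on $m$ in terms of $\|m_0\|_\infty$.

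Let us compare with the literature. Cannarsa and Mendico \cite{CM} deal with general linear dynamics and initial measures, for Lagrangians of class $C^2$. Relaxed equilibria, that is, measures on trajectories, were constructed under state constraints in \cite{AMMT2} and for a smooth Cucker--Smale coupling in \cite{BC}. The recent work \cite{MPS} gives relaxed equilibria for abstract symmetric pair interactions dominated by the individual costs. Griffin-Pickering and M\'esz\'aros \cite{GM} obtain weak solutions and Sobolev estimates by convex duality, when the couplings are increasing local functions of the phase space density; that class is different from ours. For control on the velocity, Loeper \cite{Loe} proved an $L^\infty$ bound for the minimizer of an action with Coulomb energy and prescribed end densities. We know of no earlier result giving a density and a flow for \eqref{MFG} with rough or singular nonlocal couplings.

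The central argument adds a small Brownian motion to the velocities and uses the law of the perturbed process as a competitor. Comparing a minimizer with its image by a diffusion is the flow interchange technique of \cite{MMS}, which Lavenant and Santambrogio \cite{LS} applied to variational MFGs. Our entropy computation is a kinetic counterpart of that of Baradat and Monsaingeon \cite{BM}, and the quantity $\int\Delta F[m]\,dm$ is familiar from the second order estimates for MFGs, see \cite{GPV}. Here we also keep the kinetic energy which is saved when the controls of nearby agents are averaged. This remainder, together with the Cameron--Martin inequality, excludes branching. Pairs of trajectories and averages of plans are standard tools for nonsmooth flows \cite{Amb,CDL}, and entropy was used against branching by Rajala and Sturm \cite{RS}. The fixed point scheme is that of \cite{CC,CM}. Averaging a rough cost over translated trajectories comes from \cite{AF,CMS}, and translations adapted to the kinetic operator appear in \cite{GM}.

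Section \ref{ass} contains the hypotheses, the statements and examples. The control problem with frozen couplings is studied in Section \ref{oc}. In Section \ref{ce} we prove the entropy estimate and construct the flow. The proofs of existence, boundedness and uniqueness are completed in Section \ref{proofs}, and the counterexamples are given in the Appendix.

\section{Assumptions and main results}\label{ass}
We write $z=(x,v)$ and identify an absolutely continuous measure with its density. For $k=1,2$, $\cP_k$ is the Wasserstein space of probability measures on $\R^{2N}$ with finite $k$-th moment, and $\rho_m$ is the $x$-marginal of $m$. The entropy is $\Ent(m)=\int m\log m$, with value $+\infty$ if $m$ has no density. On sets with bounded second moments, it is bounded from below and narrowly lower semicontinuous. If $Q$ is a symmetric positive semidefinite $2\times2$ matrix, $\cN_Q$ is the centered Gaussian measure on $\R^N\times\R^N$ with covariance $Q\otimes I_N$.

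\paragraph{Assumptions (H)}
\begin{itemize}
\item[(H1)] $F[m](x,v)=F_0[m](x,v)+W*\rho_m(x)$, and $F_0$, $G$ are bounded and continuous on $\cP_1\times\R^{2N}$.
\item[(H2)] $W:\R^N\to[0,+\infty]$ is continuous, locally integrable and bounded outside a ball. There is $C$ such that, for all $x$ and $0<r\le1$, the mean of $W$ over $B_r(x)$ is at most $C(1+W(x))$.
\item[(H3)] There is $\Lambda\ge0$ such that, for $\Phi=F$ and $\Phi=G$, for all $m\in\cP_2$ and all $Q$,
\[
\int\Phi[m]\,d(\cN_Q*m)\le\int\Phi[m]\,dm+\Lambda\tr Q,
\]
where the integrals may be $+\infty$.
\item[(H4)] $m_0\in\cP_2$ and $\Ent(m_0)<\infty$. If $W\not\equiv0$, then $m_0$ is bounded and has compact support.
\end{itemize}
We shall also consider the pointwise form of (H3):
\begin{equation}\label{pointwise}
\cN_Q*\Phi[m]\le\Phi[m]+\Lambda\tr Q\quad\text{on }\R^{2N},\qquad\text{for }\Phi=F,G\text{ and all }m,\,Q.
\end{equation}
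Throughout the paper, $K:=NT+2\Lambda(1+T)(1+T^2)$.

Let $\Gamma=C([0,T];\R^{2N})$ and $e_t(\gamma)=\gamma(t)$. A \emph{plan} is a Borel probability measure $\pi$ on $\Gamma$; it \emph{starts from} $e_0\#\pi$. We denote by $\gamma^{z,\alpha}=(\xi^{z,\alpha},\eta^{z,\alpha})$ the trajectory with control $\alpha$ and initial state $z$ at time $0$. Given $m\in C([0,T];\cP_1)$, the \emph{value function} $u(z,t)$ is the infimum of \eqref{cost}, and $J(\gamma^{z,\alpha})$ is the cost \eqref{cost} for $t=0$. We set $J=+\infty$ on the rest of $\Gamma$.

\begin{definition}\label{defeq}
A plan $\pi$ is optimal for $J$ if $\int J\,d\pi<\infty$ and $\pi$-a.e.\ curve minimizes $J$ among the curves with the same initial state. It is an equilibrium if it starts from $m_0$, the curve $m(t)=e_t\#\pi$ belongs to $C([0,T];\cP_1)$, and $\pi$ is optimal for the cost $J$ associated with $m$.
\end{definition}

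\begin{definition}\label{defsol}
We call $(u,m)$ a weak solution of \eqref{MFG} if (iii) holds and:
\begin{itemize}
\item[1)] $u:\R^{2N}\times[0,T]\to(-\infty,+\infty]$ is lower semicontinuous and locally integrable, with $D_vu\in L^2_{\rm loc}(\R^{2N}\times(0,T))$; $m\in C([0,T];\cP_1)$, every $m(t)$ has a density, and $(|v|^2+|D_vu|^2)\,m$ is integrable;
\item[2)] $u$ is a viscosity supersolution and a distributional subsolution of (i); if $F[m(t)](z)$ is bounded and continuous in $(z,t)$, in particular if $W\equiv0$, then $u$ is a continuous viscosity solution;
\item[3)] $m$ is a distributional solution of (ii), and
\[
\int u(\cdot,0)\,dm_0=\int_0^T\!\!\int\Big(\tfrac12|D_vu|^2+\tfrac12|v|^2+F[m(t)]\Big)dm(t)\,dt+\int G[m(T)]\,dm(T).
\]
\end{itemize}
\end{definition}

\begin{theorem}\label{main}
Under {\rm(H)}, there exists an equilibrium. Let $\pi$ be any equilibrium, with marginals $m(t)$ and value function $u$. Then:
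\begin{enumerate}
\item $(u,m)$ is a weak solution of \eqref{MFG}, and $\Ent(m(t))\le\Ent(m_0)+Kt$ for all $t\in[0,T]$.
\item $\pi$ is the image of $m_0$ by a Borel map $z\mapsto\gamma_z$. For $m_0$-a.e.\ $z$, the curve $\gamma_z=(\xi,\eta)$ solves
\begin{equation}\label{flow}
\xi'(t)=\eta(t),\qquad\eta'(t)=-D_vu(\xi(t),\eta(t),t)\quad\text{for a.e. }t,\qquad\gamma_z(0)=z.
\end{equation}
For each $t$, the map $z\mapsto\gamma_z(t)$ sends $m_0$ to $m(t)$ and is injective on a set of full $m_0$-measure. No other plan with marginals $m(t)$ is concentrated on solutions of \eqref{flow}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{bounded}
Assume {\rm(H)} and \eqref{pointwise}. For every equilibrium, the following properties hold.
\begin{enumerate}
\item For Lebesgue-a.e.\ $z$, there is exactly one optimal trajectory $\gamma_z$ starting from $z$ at time $0$. Moreover $|\{z:\gamma_z(t)\in E\}|\le e^{Kt}|E|$ for all Borel sets $E$, and
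\[
\|m(t)\|_{L^p}\le e^{Kt(1-1/p)}\|m_0\|_{L^p},\qquad1\le p\le\infty,\quad0\le t\le T.
\]
\item Suppose in addition that $m_0$ is bounded with compact support, that $F_0[m]$ and $G[m]$ are Lipschitz continuous uniformly in $m$, that $W\in L^{1+N/2}_{\rm loc}$ and that $DW\in L^1+L^\infty$. Then $m$ is bounded with compact support, and $u$ is a viscosity solution of \eqref{MFG}-(i) which belongs to $W^{1,\infty}_{\rm loc}(\R^{2N}\times[0,T])$.
\end{enumerate}
\end{theorem}

A coupling $\Phi$ is \emph{monotone} if $\int(\Phi[m_1]-\Phi[m_2])\,d(m_1-m_2)\ge0$ for all $m_1,m_2\in\cP_1$. In contrast with \cite[Proposition 2.1]{AMMT}, no strict inequality is needed for the next result.

\begin{proposition}\label{unique}
Assume {\rm(H)}. If $F_0$ and $G$ are monotone and $\rho\mapsto\int W*\rho\,d\rho$ is convex on probability measures, then the equilibrium is unique.
\end{proposition}

\begin{remark}[Examples]\label{examples}
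Both (H3) and \eqref{pointwise} are stable under sums, so the following examples can be combined.

(a) Inequality \eqref{pointwise} holds if $\Phi[m]$ is semi-concave uniformly in $m$, by Jensen's inequality. Thus \cite[Theorem 2.1]{AMMT} follows from Theorems \ref{main} and \ref{bounded} with $W\equiv0$.

(b) By the mean value property of superharmonic functions, \eqref{pointwise} holds if $\Phi[m]$ is a bounded continuous function of $x$ alone and $\Delta_x\Phi[m]\le C$ in the sense of distributions. For the same reason, (H2) and \eqref{pointwise} hold for $W=|x|^{-s}$ with $0<s\le N-2$, and for $W=\log(1+|x|^{-2})$ if $N=2$. The latter kernel, and $W=1/|x|$ in $\R^3$, satisfy the conditions in point 2 of Theorem \ref{bounded}.

(c) Let $\Phi$ be bounded and monotone, and let it commute with translations. Monotonicity, written for $m$ and its translate by $h$, reads
\[
\int\big(\Phi[m](z+h)+\Phi[m](z-h)-2\Phi[m](z)\big)\,dm(z)\le0.
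\]
Integrating against $\cN_Q(dh)$ gives (H3) with $\Lambda=0$. This covers $\Phi[m]=w*m$ for every bounded continuous $w$ whose even part is a positive semidefinite kernel, whatever its odd part.

(d) Let $0<s<N$ and $W(x)=|x|^{-s}(1+b(x/|x|))$, where $b$ is odd and continuous and $|b|<1$. Then (H2) holds, because $W$ is comparable with $|x|^{-s}$. Only the even part of $W$ contributes to the integrals in (H3) and to $\int W*\rho\,d\rho$. Since $|x|^{-s}=c\int_0^\infty e^{-r|x|^2}r^{s/2-1}dr$ is a superposition of positive semidefinite kernels, (H3) holds with $\Lambda=0$, and so does the convexity required in Proposition \ref{unique}.
\end{remark}

\begin{theorem}\label{sharp}
\begin{enumerate}
\item For every $p\in(1,2)$, there are a compactly supported $l\in C^{1,p-1}(\R^N)$ and $m_0\in C_c^\infty(\R^{2N})$ such that, for $F[m](x,v)=l(x)$ and $G=0$, every equilibrium satisfies $m(t)=\delta_0$ for $t\ge T/2$.
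\item Let $N\ge3$, $0<s<N$, $F[m]=|x|^{-s}*\rho_m$ and $G=0$. Let $m$ denote the marginals of the unique equilibrium. The supremum of $\|m(T)\|_\infty$ over all compactly supported probability densities $m_0\le1$ is finite if and only if $s\le N-2$.
\end{enumerate}
\end{theorem}

The coupling in point 1 satisfies \eqref{pointwise} with $(\tr Q)^{p/2}$ in place of $\tr Q$, so the exponent in (H3) is optimal. Point 2 shows that the $L^\infty$ estimate of Theorem \ref{bounded} fails under (H3) alone. We do not know whether a single bounded $m_0$ can produce an unbounded $m$ when $s>N-2$.

\section{The optimal control problem}\label{oc}
This section uses only (H1) and (H2). We fix $\overline m\in C([0,T];\cP_1)$, denote by $J$ and $u$ the corresponding cost and value function, and set
\[
\ell(z,t)=F[\overline m(t)](z),\qquad L=\tfrac12|v|^2+\ell,\qquad g=G[\overline m(T)],\qquad P(x,t)=W*\rho_{\overline m(t)}(x).
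\]
The truncations $W_k=\min(W,k)$ are bounded and continuous, they increase to $W$, and $\|W-W_k\|_{L^1(\R^N)}\to0$. Hence $P$ and $L$ are lower semicontinuous, and $\int_{B_R}P(x,t)\,dx\le C_R$ uniformly in $t$ and $\overline m$. With constants independent of $\overline m$, we have
\begin{gather}
J(\gamma^{z,\alpha})\ge\tfrac12\|\alpha\|_{L^2}^2-C,\label{coercive}\\
-C\le u(z,t)\le C(1+|v|^2)+\int_t^TP(x+(r-t)v,r)\,dr,\label{ubound}
\end{gather}
where the right hand side of \eqref{ubound} bounds the cost of the control $\alpha=0$. In particular $u$ and $u(\cdot,0)$ are locally integrable.

The sets $\{\gamma^{z,\alpha}:|z|+\|\alpha\|_{L^2}\le R\}$ are compact in $\Gamma$. By weak compactness of the controls and Fatou's lemma, $J$ and $u$ are lower semicontinuous, and an optimal trajectory exists whenever $u(z,t)<\infty$. Concatenation gives the dynamic programming principle: along any trajectory,
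\begin{equation}\label{DPP}
u(\gamma(t_1),t_1)\le u(\gamma(t_2),t_2)+\int_{t_1}^{t_2}\Big(\tfrac12|\alpha(r)|^2+L(\gamma(r),r)\Big)dr,\qquad t_1\le t_2,
\end{equation}
with equality along optimal ones.

Let $S_t(x,v)=(x+tv,v)$, so that $\gamma^{z+h,\alpha}(t)=\gamma^{z,\alpha}(t)+S_th$. We fix a smooth probability density $\chi$ supported in the unit ball of $\R^{2N}$ and define, for $0<\eps\le1/(1+T)$,
\[
\phi^\eps(z,t)=\int\phi(z+\eps S_th,t)\,\chi(h)\,dh.
\]

\begin{lemma}\label{mollif}
The function $L^\eps$ is continuous. If $J(\gamma)<\infty$, then $L^\eps(\gamma(\cdot),\cdot)\to L(\gamma(\cdot),\cdot)$ in $L^1(0,T)$ as $\eps\to0$.
\end{lemma}
\begin{proof}
Since $L$ is the sum of $P$ and of a continuous function, it suffices to consider $P$. Under $\chi$, the first component of $\eps S_th$ has a density $\chi_{\eps,t}\le C\eps^{-N}$ supported in $B_{(1+T)\eps}$. Replacing $W$ by $W_k$ therefore changes $P^\eps$ by at most $C\eps^{-N}\|W-W_k\|_{L^1}$, which proves continuity.

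By (H2), $\int W(x+y)\chi_{\eps,t}(y)\,dy$ is at most $C(1+W(x))$ and tends to $W(x)$. Thus $P^\eps\le C(1+P)$, and $P^\eps\to P$ at every point where $P$ is finite. We conclude by dominated convergence.
\end{proof}

\begin{lemma}\label{plans}
Let $\nu$ be a probability density such that $\int J(\gamma^{z,0})\,d\nu(z)<\infty$.
\begin{itemize}
\item[i)] (Existence.) There are optimal plans starting from $\nu$. They are exactly the minimizers of $\int J\,d\pi$ among the plans starting from $\nu$.
\item[ii)] (Stability.) Let $J_n$ be Borel costs on $\Gamma$, infinite outside the set of trajectories, which satisfy \eqref{coercive} uniformly in $n$. Assume that
\begin{itemize}
\item[(a)] $\liminf_nJ_n(\gamma_n)\ge J(\gamma)$ whenever $\gamma_n\to\gamma$ in $\Gamma$;
\item[(b)] $\int_EJ_n(\gamma^{z,\alpha})\,d\nu(z)\to\int_EJ(\gamma^{z,\alpha})\,d\nu(z)$ for every control $\alpha$ and every Borel set $E$.
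\end{itemize}
If $\pi_n$ is optimal for $J_n$ and starts from $\nu$, then $(\pi_n)$ is tight and its cluster points are optimal for $J$.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that countably many controls suffice. Set $f_\alpha(z)=J(\gamma^{z,\alpha})$. By the existence of the essential infimum of a family of measurable functions, there are controls $\alpha_1=0,\alpha_2,\dots$ such that $f=\inf_jf_{\alpha_j}$ satisfies $f\le f_\alpha$ a.e., for each $\alpha$. The function $f$ is locally integrable. If $z$ is a Lebesgue point of $f$ and $f_\alpha(z)<\infty$, Lemma \ref{mollif} gives
\[
f(z)=\lim_{\eps\to0}\int f(z+\eps h)\chi(h)\,dh\le\lim_{\eps\to0}\int f_\alpha(z+\eps h)\chi(h)\,dh=f_\alpha(z).
\]
Hence $f=u(\cdot,0)$ a.e. Let $\pi^k$ be the plan starting from $\nu$ in which each agent uses the best of the controls $\alpha_1,\dots,\alpha_k$. By monotone convergence, $\int J\,d\pi^k\to\int u(\cdot,0)\,d\nu$.

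It follows that the infimum in i) equals $\int u(\cdot,0)\,d\nu$. It is attained, since $J$ is lower semicontinuous and \eqref{coercive} gives tightness. As $J(\gamma)\ge u(\gamma(0),0)$ for all $\gamma$, point i) follows.

In ii), optimality gives $\int J_n\,d\pi_n\le\int J_n\,d\pi^k$. Using (b) and then letting $k\to\infty$, we get $\limsup_n\int J_n\,d\pi_n\le\int u(\cdot,0)\,d\nu$. So $(\pi_n)$ is tight. If $\pi$ is a cluster point, then (a), Skorokhod's representation and Fatou's lemma give $\int J\,d\pi\le\int u(\cdot,0)\,d\nu$.
\end{proof}

\begin{proposition}\label{HJ}
The value function satisfies $D_vu\in L^2_{\rm loc}(\R^{2N}\times(0,T))$. It is a distributional subsolution and a viscosity supersolution of
\[
-\partial_tu-v\cdot D_xu+\tfrac12|D_vu|^2=L.
\]
If $\ell$ is bounded and continuous, $u$ is a continuous viscosity solution.
\end{proposition}
\begin{proof}
Take $\eps_n\to0$ and smooth probability densities $\vartheta_n$ supported in $(-\delta_n,\delta_n)$, and set
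\[
\cM_n\phi(z,t)=\int\phi^{\eps_n}(z,t+r)\vartheta_n(r)\,dr,\qquad\delta_n<t<T-\delta_n.
\]
By Lemma \ref{mollif}, we may choose $\delta_n\to0$ so small that
\begin{equation}\label{Ln}
|\cM_nL-L^{\eps_n}|\le1/n\qquad\text{for }|z|\le n.
\end{equation}
If $\phi\in L^p_{\rm loc}$ with $1\le p<\infty$, then $\cM_n\phi$ is smooth and tends to $\phi$ in $L^p_{\rm loc}$. Moreover $\cM_n$ commutes with $D_v$.

If $\gamma$ is a trajectory with control $\alpha$, then $t\mapsto\gamma(t-r)+\eps_nS_th$ is a trajectory with control $\alpha(\cdot-r)$. Averaging over $r$ and $h$, we see that \eqref{DPP} holds for $u_n=\cM_nu$ and $L_n=\cM_nL$. Using constant controls and letting $t_2\downarrow t_1$, we obtain
\begin{equation}\label{sub}
-\partial_tu_n-v\cdot D_xu_n+\tfrac12|D_vu_n|^2\le L_n.
\end{equation}
Integration against a nonnegative test function shows that $D_vu_n$ is bounded in $L^2_{\rm loc}$. Hence $D_vu\in L^2_{\rm loc}$, $D_vu_n\to D_vu$ in $L^2_{\rm loc}$, and \eqref{sub} passes to the limit.

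Next, let a $C^1$ function $\varphi$ touch $u$ from below at $(z,t)$, and let $\gamma$ be optimal for $u(z,t)$. For small $\delta>0$, the equality in \eqref{DPP} yields, along $\gamma$,
\[
\int_t^{t+\delta}L\,dr\le\int_t^{t+\delta}\Big(-\partial_t\varphi-\eta\cdot D_x\varphi-\alpha\cdot D_v\varphi-\tfrac12|\alpha|^2\Big)dr
\le\int_t^{t+\delta}\Big(-\partial_t\varphi-\eta\cdot D_x\varphi+\tfrac12|D_v\varphi|^2\Big)dr.
\]
We divide by $\delta$ and use the lower semicontinuity of $L$ to get the supersolution inequality.

Finally, if $\ell$ is bounded and continuous, $u$ is an infimum of continuous functions. It is then upper semicontinuous, hence continuous, and \eqref{DPP} with constant controls gives the viscosity subsolution inequality.
\end{proof}

\begin{lemma}[optimal synthesis]\label{synthesis}
Let $\pi$ be an optimal plan such that every $e_t\#\pi$ has a density. Then the control of $\pi$-a.e.\ $\gamma$ satisfies $\alpha(t)=-D_vu(\gamma(t),t)$ for a.e.\ $t$.
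\end{lemma}
\begin{proof}
Along a subsequence, $(u_n,D_vu_n)\to(u,D_vu)$ a.e. By the assumption on the marginals, for $\pi$-a.e.\ $\gamma$ this convergence holds at $(\gamma(t),t)$ for a.e.\ $t$. Fix such an optimal $\gamma$ and two such times $0<t_1<t_2<T$. By \eqref{sub} and the chain rule,
\[
\frac12\int_{t_1}^{t_2}|\alpha+D_vu_n(\gamma,t)|^2dt\le u_n(\gamma(t_2),t_2)-u_n(\gamma(t_1),t_1)+\int_{t_1}^{t_2}\Big(\tfrac12|\alpha|^2+L_n(\gamma,t)\Big)dt.
\]
The right hand side tends to $0$ by \eqref{Ln}, Lemma \ref{mollif} and the equality in \eqref{DPP}. Fatou's lemma concludes the proof.
\end{proof}

\section{The continuity equation}\label{ce}
We keep the notation of Section \ref{oc}. The field $D_vu$ is only known to be locally square integrable, so the theory of transport equations does not provide a flow. We shall obtain both the density and the flow from optimality.

\begin{theorem}\label{structure}
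Let $\pi$ be an optimal plan for $J$, and $\nu_t=e_t\#\pi$. Assume that $\nu_0\in\cP_2$ has finite entropy and that, for all $t$ and $Q$,
\begin{equation}\label{mean}
\begin{aligned}
\int\ell(\cdot,t)\,d(\cN_Q*\nu_t)&\le\int\ell(\cdot,t)\,d\nu_t+\Lambda\tr Q,\\
\int g\,d(\cN_Q*\nu_T)&\le\int g\,d\nu_T+\Lambda\tr Q.
\end{aligned}
\end{equation}
Then, for every $t\in[0,T]$:
\begin{enumerate}
\item $\Ent(\nu_t)\le\Ent(\nu_0)+Kt$;
\item there is a Borel map $\Psi_t:\R^{2N}\to\Gamma$ such that $\gamma=\Psi_t(\gamma(t))$ for $\pi$-a.e.\ $\gamma$.
\end{enumerate}
Moreover $\pi$ is concentrated on solutions of \eqref{flow}, and $(\nu_t)$ is a distributional solution of \eqref{MFG}-(ii).
\end{theorem}

We shall use the superposition principle \cite[Theorem 8.2.1]{AGS} in the following form. Let $(\mu_t)_{0\le t\le T}$ be a narrowly continuous curve of probability measures which solves $\partial_t\mu+\diver(\mu w)=0$, where $w$ is Borel and $\int_0^T\!\int|w|^2d\mu_t\,dt<\infty$. Then some plan with marginals $\mu_t$ is concentrated on absolutely continuous solutions of $\gamma'=w(\gamma,t)$.

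\subsection{The entropy estimate}
Let $(Z_t)$ be a process with law $\pi$ and let $(A_t)$ be its control. By \eqref{coercive}, $\E\int_0^T|A_t|^2dt$ and $\E\sup_t|Z_t|^2$ are finite. Fix $\sigma\in(0,1]$ and $\tau\in(0,T]$. Let $\mathsf B$ be an $N$-dimensional Brownian motion independent of $Z$, and set
\[
Y_t=Z_t+\sqrt{2\sigma}\Big(\int_0^t\mathsf B_{r\wedge\tau}\,dr,\ \mathsf B_{t\wedge\tau}\Big),\qquad
Q_t=\int_0^{t\wedge\tau}\begin{pmatrix}(t-r)^2&t-r\\t-r&1\end{pmatrix}dr.
\]
The law of $Y_t$ is $\mu_t=\cN_{2\sigma Q_t}*\nu_t$, and $\tr Q_t\le\tau(1+T^2)$. For $t>0$ the matrix $Q_t$ is invertible, and $\cN_{2\sigma Q_t}$ has the density
\[
k_t(h)=c_t\exp\big(-|h|_t^2/(4\sigma)\big),\qquad\text{where }|h|_t^2=h\cdot(Q_t^{-1}\otimes I_N)h.
\]
Two trajectories with the same initial state satisfy the Cameron--Martin inequality
\begin{equation}\label{CMi}
|\gamma^{z,\alpha}(t)-\gamma^{z,\tilde\alpha}(t)|_t^2\le\int_0^t|\alpha-\tilde\alpha|^2dr,\qquad0<t\le\tau.
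\end{equation}
Indeed, let $h$ be their difference at time $t$ and $(p_1,p_2)=(Q_t^{-1}\otimes I_N)h$. Then
\[
|h|_t^2=\int_0^t\big((t-r)p_1+p_2\big)\cdot(\alpha-\tilde\alpha)\,dr\le|h|_t\,\|\alpha-\tilde\alpha\|_{L^2(0,t)}.
\]
We introduce the averaged control and, for a trajectory $\gamma$ with control $\alpha$, its deviation from this average:
\[
a(y,t)=\frac{\E[A_tk_t(y-Z_t)]}{\mu_t(y)},\qquad
R_t(\gamma)=\int|\alpha(t)-a(y,t)|^2k_t(y-\gamma(t))\,dy.
\]
Let $\cR_{\sigma,\tau}(\gamma)=\int_0^TR_t(\gamma)\,dt$. Since $a(Y_t,t)=\E[A_t\mid Y_t]$ for a.e.\ $t$,
\begin{equation}\label{pyth}
\int_0^T\!\!\int|a|^2d\mu_t\,dt=\E\int_0^T|A_t|^2dt-\int\cR_{\sigma,\tau}\,d\pi.
\end{equation}

For $\eps>0$ and $t\in[\eps,T]$, the density $\mu_t(y)=\E k_t(y-Z_t)$ is bounded, and is bounded from below by a Gaussian function. Also $|D\mu_t|^2/\mu_t\le(|Dk_t|^2/k_t)*\nu_t$ by the Cauchy--Schwarz inequality. Thus, for a constant depending on $\eps$, $\sigma$ and $\tau$,
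\begin{equation}\label{logbound}
|\log\mu_t(y)|\le C(1+|y|^2),\qquad\int|D\log\mu_t|^2d\mu_t\le C,\qquad\eps\le t\le T.
\end{equation}

\begin{lemma}\label{initial}
For $0<t\le\tau$, we have $\Ent(\mu_t)\le\Ent(\nu_0)+\frac1{4\sigma}\E\int_0^t|A_r|^2dr$.
\end{lemma}
\begin{proof}
Consider the positive random variable
\[
\Xi=\frac{\mu_t(Y_t)\,k_t(Y_t-S_tZ_0)}{\nu_0(Z_0)\,k_t(Y_t-Z_t)}.
\]
Given $Z$, the density of $Y_t$ is $k_t(\cdot-Z_t)$. As $\det S_t=1$, we get $\E\,\Xi\le\iint\mu_t(y)k_t(y-S_tz)\,dz\,dy=1$. Jensen's inequality gives
\[
0\ge\E\log\Xi=\Ent(\mu_t)-\Ent(\nu_0)-\frac1{4\sigma}\E|Z_t-S_tZ_0|_t^2,
\]
because $Y_t-Z_t$ is centered and independent of $Z$. It remains to apply \eqref{CMi} with $\tilde\alpha=0$.
\end{proof}

\begin{proposition}\label{key}
Under the assumptions of Theorem \ref{structure},
\begin{equation}\label{keyineq}
\Ent(\mu_\tau)+\frac1{2\sigma}\int\cR_{\sigma,\tau}\,d\pi\le\Ent(\nu_0)+K\tau.
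\end{equation}
\end{proposition}
\begin{proof}
By It\^o's formula, $\partial_t\mu+v\cdot D_x\mu+\diver_v(\mu a)=\sigma\one_{t<\tau}\Delta_v\mu$. Equivalently,
\begin{equation}\label{cont}
\partial_t\mu+\diver(\mu w)=0,\qquad w=(v,\beta),\qquad\beta=a-\sigma\one_{t<\tau}D_v\log\mu.
\end{equation}
Fix $\eps\in(0,\tau)$. For $t\ge\eps$, the function $\mu$ is positive, continuous and smooth in space, and both $\partial_t\mu$ and $D(\mu\beta)$ belong to $L^1(\eps,T;L^\infty)$. So \eqref{cont} holds a.e. Moreover $\int_\eps^T\!\int|w|^2d\mu_t\,dt<\infty$ by \eqref{pyth} and \eqref{logbound}.

Let $\zeta_j$ be a cut-off function, equal to $1$ in $B_j$ and to $0$ outside $B_{2j}$, with $|D\zeta_j|\le C/j$. Multiplying \eqref{cont} by $\zeta_j(1+\log\mu)$, we find
\[
\Big[\int\zeta_j\,\mu_t\log\mu_t\Big]_{t=\eps}^{t=\tau}=\int_\eps^\tau\!\!\int\zeta_j\,w\cdot D\mu+\int_\eps^\tau\!\!\int\mu(1+\log\mu)\,w\cdot D\zeta_j.
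\]
By \eqref{logbound}, the last term is bounded by $C\int_\eps^\tau\!\int_{|y|>j}(1+|y|)|w|\,d\mu_t\,dt$, which tends to $0$ as $j\to\infty$. The function $|w||D\mu|$ is integrable, and $\int v\cdot D_x\mu_t=0$. Therefore
\[
\Ent(\mu_\tau)-\Ent(\mu_\eps)=\int_\eps^\tau\!\!\int\beta\cdot D_v\log\mu\;d\mu_t\,dt.
\]
Now $|a|^2\ge|\beta|^2+2\sigma\one_{t<\tau}\,\beta\cdot D_v\log\mu$. We integrate this inequality against $d\mu_t\,dt$ on $(\eps,T)$, and let $\eps\to0$ with the help of Lemma \ref{initial}. This gives
\begin{equation}\label{beta}
\frac12\int_0^T\!\!\int|\beta|^2d\mu_t\,dt\le\frac12\int_0^T\!\!\int|a|^2d\mu_t\,dt+\sigma\big(\Ent(\nu_0)-\Ent(\mu_\tau)\big).
\end{equation}

The superposition principle thus applies to \eqref{cont} on $[0,T]$. It yields a plan $\tilde\pi$ with marginals $\mu_t$, concentrated on trajectories with control $\beta(\gamma(t),t)$. Since $\mu_0=\nu_0$ and $\pi$ is optimal, $\int J\,d\pi\le\int J\,d\tilde\pi$.

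Replacing $\nu_t$ by $\mu_t$ raises the integral of $\frac12|v|^2$ by $N\sigma(t\wedge\tau)$. By \eqref{mean}, it raises the integral of $\ell(\cdot,t)$, and that of $g$ when $t=T$, by at most $2\Lambda\sigma\tau(1+T^2)$. Hence
\[
\frac12\E\int_0^T|A_t|^2dt\le\frac12\int_0^T\!\!\int|\beta|^2d\mu_t\,dt+K\sigma\tau.
\]
Combining this with \eqref{beta} and \eqref{pyth}, we obtain \eqref{keyineq}.
\end{proof}

As $\sigma\to0$, $\mu_\tau$ tends to $\nu_\tau$ with bounded second moments. By lower semicontinuity of the entropy,
\begin{equation}\label{limit}
\limsup_{\sigma\to0}\frac1{2\sigma}\int\cR_{\sigma,\tau}\,d\pi\le\Ent(\nu_0)-\Ent(\nu_\tau)+K\tau,\qquad0<\tau\le T.
\end{equation}

\subsection{Representation by a flow}
The remainder in \eqref{limit} controls the relative acceleration of nearby agents. Let $\gamma,\tilde\gamma$ be trajectories with controls $\alpha,\tilde\alpha$. We claim that, for a.e.\ $t$,
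\begin{equation}\label{twopoint}
|\gamma(t)-\tilde\gamma(t)|_t^2\le\sigma\quad\Longrightarrow\quad|\alpha(t)-\tilde\alpha(t)|^2\le4\big(R_t(\gamma)+R_t(\tilde\gamma)\big).
\end{equation}
Indeed, after a linear change of variables, $k_t(\cdot-\gamma(t))$ and $k_t(\cdot-\tilde\gamma(t))$ become standard Gaussian densities whose centers are at distance $d\le1/\sqrt2$. The integral of their minimum is then at least $1-d/\sqrt{2\pi}\ge\frac12$. Integrating against this minimum the inequality
\[
|\alpha(t)-\tilde\alpha(t)|^2\le2|\alpha(t)-a(y,t)|^2+2|\tilde\alpha(t)-a(y,t)|^2
\]
gives \eqref{twopoint}.

\begin{proposition}\label{nobranch}
Under the assumptions of Theorem \ref{structure}, let $\Pi$ be a probability measure on $\Gamma\times\Gamma$ with both marginals equal to $\pi$. For $\Pi$-a.e.\ $(\gamma,\tilde\gamma)$, if $\gamma(t_0)=\tilde\gamma(t_0)$ for some $t_0\in[0,T]$, then $\gamma=\tilde\gamma$.
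\end{proposition}
\begin{proof}
\emph{Step 1: positive times.} Take $\tau=T$ and a sequence $\sigma_n\to0$. By \eqref{limit} and Fatou's lemma,
\[
M:=\liminf_{n\to\infty}\frac{\cR_{\sigma_n,T}(\gamma)+\cR_{\sigma_n,T}(\tilde\gamma)}{\sigma_n}<\infty\qquad\text{for $\Pi$-a.e. }(\gamma,\tilde\gamma).
\]
Fix such a pair, suppose that $\gamma(t_0)=\tilde\gamma(t_0)$ with $t_0>0$, and set $q(t)=\big|\int_{t_0}^t|\alpha-\tilde\alpha|^2dr\big|$. On $[t_0/2,T]$ the norms $|\cdot|_t$ are uniformly equivalent to the Euclidean one. So there is $c=c(t_0,T)>0$ such that
\[
|\gamma(t)-\tilde\gamma(t)|_t^2\le c\,|t-t_0|\,q(t),\qquad t_0/2\le t\le T.
\]
Take $t_1\in[t_0/2,T]$ with $\delta=|t_1-t_0|>0$. Moving from $t_0$ towards $t_1$, we can apply \eqref{twopoint} as long as $q(t)\le\sigma_n/(c\delta)$. After integration in time,
\[
\min\Big\{q(t_1),\frac{\sigma_n}{c\delta}\Big\}\le4\big(\cR_{\sigma_n,T}(\gamma)+\cR_{\sigma_n,T}(\tilde\gamma)\big).
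\]
If $q(t_1)>0$, we divide by $\sigma_n$ and obtain $1\le4cM\delta$. Hence $q$ vanishes near $t_0$. The set $\{t\in(0,T]:\gamma(t)=\tilde\gamma(t)\}$ is therefore open and closed in $(0,T]$, and $\gamma=\tilde\gamma$.

\emph{Step 2: the initial time.} Let $\mathcal S$ be the set of pairs such that $\gamma(0)=\tilde\gamma(0)$ and $\gamma\ne\tilde\gamma$. Set now $q(t)=\int_0^t|\alpha-\tilde\alpha|^2dr$, and fix $\tau\in(0,T]$. By Step 1, $q(\tau)>0$ for $\Pi$-a.e.\ pair in $\mathcal S$. By \eqref{CMi}, we can apply \eqref{twopoint} as long as $t\le\tau$ and $q(t)\le\sigma$. Thus
\[
\min\{q(\tau),\sigma\}\le4\big(\cR_{\sigma,\tau}(\gamma)+\cR_{\sigma,\tau}(\tilde\gamma)\big)\qquad\Pi\text{-a.e. on }\mathcal S.
\]
We divide by $\sigma$, integrate, and let $\sigma\to0$. From \eqref{limit},
\[
\Pi(\mathcal S)\le16\big(\Ent(\nu_0)-\Ent(\nu_\tau)+K\tau\big).
\]
Since $\liminf_{\tau\to0}\Ent(\nu_\tau)\ge\Ent(\nu_0)$, we conclude that $\Pi(\mathcal S)=0$.
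\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
Point 1 follows from \eqref{limit}, whose left hand side is nonnegative. For point 2, disintegrate $\pi=\int\pi_y\,d\nu_t(y)$ with respect to $e_t$, and apply Proposition \ref{nobranch} to $\Pi=\int\pi_y\otimes\pi_y\,d\nu_t(y)$. This measure is concentrated on the diagonal, so $\pi_y$ is a Dirac mass $\delta_{\Psi_t(y)}$ for $\nu_t$-a.e.\ $y$.

By point 1, Lemma \ref{synthesis} applies and gives \eqref{flow}. The continuity equation is obtained by differentiating a test function along the trajectories and integrating with respect to $\pi$.
\end{proof}

\section{Proof of the main results}\label{proofs}
\begin{proof}[Proof of Theorem \ref{main}]
\emph{Existence.} By (H4) and the bound on $\int_{B_R}P$, the integral $\int J(\gamma^{z,0})\,dm_0$ is bounded independently of $\overline m$. By \eqref{coercive}, there is $C_0$ such that, for every $\overline m$, the optimal plans starting from $m_0$ belong to
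\[
\cK=\Big\{\pi\text{ concentrated on trajectories}:\ e_0\#\pi=m_0,\ \int\|\alpha\|_{L^2}^2\,d\pi\le C_0\Big\}.
\]
This set is convex and narrowly compact. The marginals of its elements have uniformly bounded second moments and form continuous curves in $\cP_1$. For $\pi\in\cK$, let $\mathcal T(\pi)\subset\cK$ be the set of plans starting from $m_0$ which are optimal for $\overline m(t)=e_t\#\pi$. It is nonempty and convex by Lemma \ref{plans}-i).

Let us show that $\mathcal T$ has closed graph. If $\pi_n\to\pi$ in $\cK$, then $m_n(t)=e_t\#\pi_n$ tends to $e_t\#\pi$ in $\cP_1$ for each $t$. We check the assumptions of Lemma \ref{plans}-ii) for the corresponding costs. If $W$ is replaced by $W_k$, (a) follows from dominated convergence and the lower semicontinuity of $\|\alpha\|_{L^2}$. Letting $k\to\infty$ gives (a) for $W$. In (b), the terms containing $F_0$ and $G$ converge by dominated convergence. The term containing $W$ equals
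\begin{equation}\label{psi}
\int_0^T\!\!\int\psi(y,t)\,d\rho_{m_n(t)}(y)\,dt,\qquad\text{where }\psi(y,t)=\int_EW(\xi^{z,\alpha}(t)-y)\,dm_0(z).
\end{equation}
Here $\xi^{z,\alpha}(t)=x+tv+\xi^{0,\alpha}(t)$, and $m_0$ is bounded with compact support. Replacing $W$ by $W_k$ therefore changes $\psi$ by at most $C\|W-W_k\|_{L^1}$. So $\psi$ is bounded and continuous, and (b) holds.

By the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}, a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. A fixed point of $\mathcal T$ is an equilibrium.

\emph{Properties of the equilibria.} Let $\pi$ be an equilibrium and take $\overline m=m$. Then (H3) gives \eqref{mean}, so Theorem \ref{structure} applies. We obtain the entropy bound, the continuity equation and \eqref{flow}, with $\gamma_z=\Psi_0(z)$. Injectivity holds because $z=\Psi_t(\gamma_z(t))(0)$ for $m_0$-a.e.\ $z$. Proposition \ref{HJ} gives the properties of $u$. In view of \eqref{flow}, the integrability of $(|v|^2+|D_vu|^2)m$ and the identity in Definition \ref{defsol} both follow from $\int u(\cdot,0)\,dm_0=\int J\,d\pi<\infty$.

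Finally, let $\tilde\pi$ be a plan with marginals $m(t)$ which is concentrated on solutions of \eqref{flow}. It has the same cost as $\pi$, so it is optimal and $\frac12(\pi+\tilde\pi)$ is an equilibrium. Under this equilibrium, the curve is a function of its initial state. Both $\pi$ and $\tilde\pi$ are the image of $m_0$ by this function, hence $\tilde\pi=\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
1. Take $\overline m=m$. By \eqref{pointwise}, condition \eqref{mean} now holds for every plan. Since $u(\cdot,0)$ is locally integrable, Theorem \ref{structure} applies to every plan which is concentrated on optimal trajectories and starts from the uniform law on a bounded set of positive measure.

Recall that the projection of a Borel subset of a product of two Polish spaces is universally measurable and admits a universally measurable selection \cite[Theorems 18.1 and 21.10]{Kec}. The triples $(z,\gamma,\tilde\gamma)$ such that $\gamma\ne\tilde\gamma$, $\gamma(0)=\tilde\gamma(0)=z$ and $J(\gamma)=J(\tilde\gamma)=u(z,0)<\infty$ form a Borel set. Suppose that its projection on the first factor contains a bounded set $D$ of positive measure. Draw $z$ uniformly in $D$, and then one of the two selected curves with probability $\frac12$. The resulting plan contradicts point 2 of Theorem \ref{structure}. Hence the optimal trajectory $\gamma_z$ is unique for a.e.\ $z$, and it depends measurably on $z$ by the same selection theorem.

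Let $|E|<\infty$, and let $D$ be a bounded subset of $\{z:\gamma_z(t)\in E\}$ with $|D|>0$. Let $\nu_t$ be the image of the uniform law on $D$ by $z\mapsto\gamma_z(t)$. It is concentrated on $E$, so Jensen's inequality and Theorem \ref{structure} give
\[
-\log|E|\le\Ent(\nu_t)\le-\log|D|+Kt.
\]
This proves $|\{z:\gamma_z(t)\in E\}|\le e^{Kt}|E|$. For $\phi\ge0$, H\"older's inequality then yields
\[
\int\phi\,dm(t)=\int\phi(\gamma_z(t))\,m_0(z)\,dz\le e^{Kt/p'}\|\phi\|_{L^{p'}}\|m_0\|_{L^p},
\]
and the $L^p$ estimate follows by duality.

2. By point 1, $m$ is bounded. For all $R>0$, we have $\rho_{m(t)}(x)\le CR^N+R^{-2}\int|v|^2m(x,v,t)\,dv$. Optimizing in $R$ and integrating in $x$, we see that $\rho_{m(t)}$ is bounded in $L^{1+2/N}$. The conjugate exponent is $1+N/2$, and $\|W-W_k\|_{L^{1+N/2}}\to0$. Thus $P$ is bounded and continuous, and $u$ is a continuous viscosity solution.

Comparison with the zero control now shows that optimal controls satisfy $\|\alpha\|_{L^2}\le C(1+|v|)$. So $m$ has compact support, $\rho_{m(t)}$ is bounded, and $D_xP=DW*\rho_{m(t)}$ is bounded. Using the same control from two initial states, we get $|D_xu|\le C$ and $|D_vu|\le C(1+|v|)$. The equation then gives $|\partial_tu|\le C(1+|v|^2)$ in the viscosity sense, so $u$ is also locally Lipschitz continuous in time.
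\end{proof}

\begin{proof}[Proof of Proposition \ref{unique}]
Let $\pi_1,\pi_2$ be equilibria. As at the end of the proof of Theorem \ref{main}, it suffices to show that $\bar\pi=\frac12(\pi_1+\pi_2)$ is an equilibrium. We use Minty's argument.

For $\pi,\pi'\in\cK$, write the average cost of $\pi'$ in the environment created by $\pi$ as $\cA(\pi,\pi')+\cB(\pi,\pi')$, where $\cB$ is the part due to $W$. Then $\cA$ is finite, continuous in $\pi$ and affine in $\pi'$, while $\cB\ge0$ is affine in each variable. By the monotonicity of $F_0$ and $G$ and the optimality of $\pi_i$,
\[
\cA(\pi',\pi')-\cA(\pi',\pi_i)+\cB(\pi_i,\pi')\ge\cA(\pi_i,\pi')-\cA(\pi_i,\pi_i)+\cB(\pi_i,\pi')\ge\cB(\pi_i,\pi_i).
\]
We average over $i$. By the convexity assumption, $\cB(\bar\pi,\bar\pi)$ is finite and
\[
\cA(\pi',\pi')-\cA(\pi',\bar\pi)+\cB(\bar\pi,\pi')\ge\cB(\bar\pi,\bar\pi).
\]
Take $\pi'=(1-\lambda)\bar\pi+\lambda\hat\pi$ with $\hat\pi\in\mathcal T(\bar\pi)$. Simplifying, dividing by $\lambda$ and letting $\lambda\to0$, we obtain
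\[
\cA(\bar\pi,\hat\pi)+\cB(\bar\pi,\hat\pi)\ge\cA(\bar\pi,\bar\pi)+\cB(\bar\pi,\bar\pi).
\]
By Lemma \ref{plans}-i), $\bar\pi\in\mathcal T(\bar\pi)$.
\end{proof}

\section{Appendix}
Both parts of Theorem \ref{sharp} rest on the fact that a potential well which is sharper than a quadratic one captures the agents in finite time. The mechanism is that of Fuller's problem \cite{ZB}; we prove it by the classical hole-filling argument.

\begin{lemma}\label{well}
Let $U$ be bounded and continuous on $\R^N$, with $U(x)-U(0)\sim c|x|^p$ as $x\to0$, where $c>0$ and $0<p<2$. Take $\ell=\lambda U(x)$ and $g=0$. If $\lambda>0$ is small enough, there is a ball $B\subset\R^{2N}$ centered at $0$ such that every optimal trajectory starting in $B$ at time $0$ vanishes on $[T/2,T]$.
\end{lemma}
\begin{proof}
We may assume that $U(0)=0$ and that $\frac c2|x|^p\le U(x)\le2c|x|^p$ for $|x|\le r_0$. The cost of the zero control tends to $0$ with the initial state $z$. Hence an optimal trajectory satisfies $\frac12\int_0^T|\xi'|^2\le o(1)+\lambda T\|U\|_\infty$ as $z\to0$. We fix $\lambda$ so small that $|\xi|\le r_0$ on $[0,T]$ whenever $z$ is small. Then
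\[
I(t)=\int_t^T\Big(\tfrac12|\xi''|^2+\tfrac12|\xi'|^2+\lambda U(\xi)\Big)dr
\]
is nonnegative and nonincreasing, and $I(0)\to0$ as $z\to0$. Assume $I(0)\le1$. For $t\le T/2$, the minimum of $|\xi|$ on $[t,T]$ is at most $CI(t)^{1/p}$, and its oscillation is at most $CI(t)^{1/2}$. Hence $\max_{[t,T]}|\xi|^2\le C_1I(t)$.

Let $0<\delta\le\min(1,T/2)$ satisfy $\delta^4\ge(C_1I(t))^{(2-p)/2}$, so that $\delta^{-4}|\xi|^2\le|\xi|^p$ on $[t,T]$. We compare $\xi$ with $\zeta\xi$, where $\zeta$ is a smooth cut-off which decreases from $1$ to $0$ on $[t,t+\delta]$. On this interval we have the interpolation inequality $\delta^{-2}\int|\xi'|^2\le C\int(|\xi''|^2+\delta^{-4}|\xi|^2)$. Optimality therefore gives
\[
I(t)\le C\int_t^{t+\delta}\big(|\xi''|^2+\delta^{-4}|\xi|^2+|\xi|^p\big)dr\le C_2\big(I(t)-I(t+\delta)\big),
\]
with $C_2>1$. Thus $I(t+\delta)\le\omega I(t)$, where $\omega=1-1/C_2$.

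Set $\delta_k=(C_1\omega^kI(0))^{(2-p)/8}$. If $z$ is small, then $\sum_k\delta_k\le\min(1,T/2)$, and by induction $I(\delta_0+\dots+\delta_{k-1})\le\omega^kI(0)$. Hence $I(T/2)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
For point 1, take $U$ compactly supported, smooth outside the origin and equal to $|x|^p$ near it. We apply Lemma \ref{well}, and choose $l=\lambda U$ and $m_0$ supported in $B$.

In point 2, the case $s\le N-2$ follows from Theorem \ref{bounded} and Remark \ref{examples}. Let $N-2<s<N$ and $W=|x|^{-s}$; note that $s>1$. We shall use a large cloud of fast agents to create a well as in Lemma \ref{well}, and place a small cloud of slow agents in it.

\emph{Step 1: the well.} Let $0<\theta<s+2-N$. For a unit vector $e$, put $x^\perp=x-(x\cdot e)e$ and $\phi(x,e)=|x^\perp|^\theta\one_{|x^\perp|\le1}$. Let $\bar\phi(x)$ be the mean of $\phi(x,e)$ over the unit sphere. This function is radial, and
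\[
\bar\phi(x)=c_0|x|^\theta\ \text{ for }|x|\le1,\qquad0\le\bar\phi(x)\le\min\{|x|^\theta,\,C(1+|x|)^{1-N}\},
\]
with $c_0>0$. The function $U=W*\bar\phi$ is radial and continuous, and tends to $0$ at infinity. Indeed $W\one_{B_1}\in L^1$, while $W\one_{B_1^c}\in L^q$ and $\bar\phi\in L^{q'}$ for $N/s<q<N$.

Let $V(y)$ be the mean of $W(y-e)-W(y)$ over unit vectors $e$. It is locally integrable, and Taylor's formula gives
\[
V(y)\sim\frac{\Delta W(y)}{2N}=\frac{s(s+2-N)}{2N}|y|^{-s-2}\qquad\text{as }|y|\to\infty.
\]
So $\int V(y)|y|^\theta dy$ converges absolutely, and it tends to $+\infty$ as $\theta\uparrow s+2-N$. We fix $\theta$ such that it is positive, and set $p=N-s+\theta\in(0,2)$. By radial symmetry, scaling and dominated convergence,
\[
\frac{U(x)-U(0)}{|x|^p}=\int V(y)\frac{\bar\phi(|x|y)}{|x|^\theta}\,dy\longrightarrow c_0\int V(y)|y|^\theta dy>0\qquad\text{as }x\to0.
\]
Let $\lambda$ and $B$ be given by Lemma \ref{well} for this $U$.

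\emph{Step 2: the initial data.} Let $D_n=\{n\le|v|\le2n\}$. With $e=v/|v|$, define
\[
h_n(x,v)=\frac{\lambda}{|D_n|}\,\phi(x,e)\,\one_{v\in D_n}\one_{|x\cdot e|\le(2T+1)n}.
\]
The mass of $h_n$ is proportional to $n$, and $h_n\le Cn^{-N}$. For large $n$, its support does not meet $B$. Put
\[
\kappa=\frac{2N}{s+2}-1\in(0,1),\qquad\eps_n=\tfrac12\|h_n\|_{L^1}^{-\kappa},\qquad f_n=h_n+\eps_n\one_B,\qquad M_n=\|f_n\|_{L^1},
\]
and $r_n=M_n^{-1/(s+2)}$. Then $m_0^n(z)=M_n^\kappa f_n(z/r_n)$ is a compactly supported probability density. Since $M_n^\kappa\eps_n\to\frac12$ and $M_n^\kappa n^{-N}\to0$, we have $m_0^n\le1$ for large $n$.

Let $m^n(t)$ be the marginals of the corresponding equilibrium. Let $\pi_n$ be $M_n$ times the image of this equilibrium by $\gamma\mapsto\gamma/r_n$, and let $\rho_n(t)$ be the $x$-marginal of $e_t\#\pi_n$. Then $e_0\#\pi_n=f_n$. Since $M_n^{-1}r_n^{-s}=r_n^2$, all the terms of the cost scale in the same way. Thus $\pi_n$ has finite cost and is concentrated on optimal trajectories for
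\[
J_n(\gamma)=J_*(\gamma)+\int_0^TW*\rho_n(t)(\xi(t))\,dt,\qquad J_*(\gamma)=\frac12\int_0^T\big(|\eta'|^2+|\eta|^2\big)dt.
\]

\emph{Step 3: the fast agents are almost free.} The minimizer $\bar\gamma=(\bar\xi,\bar\eta)$ of $J_*$ with initial state $\gamma(0)=(x,v)$ is
\[
\bar\eta(t)=\frac{\cosh(T-t)}{\cosh T}\,v,\qquad\bar\xi(t)=x+c(t)v,\qquad\text{with }0\le c(t)\le T.
\]
Setting $d(\gamma)=\|\gamma-\bar\gamma\|_\infty$, we have $J_*(\gamma)-J_*(\bar\gamma)=J_*(\gamma-\bar\gamma)\ge d(\gamma)^2/C$.

Let $\bar\rho_n(t)$ be the image of $\pi_n$ by $\gamma\mapsto\bar\xi(t)$. Free motion preserves $x^\perp$. Hence the contribution of $h_n$ to $\bar\rho_n(t)$ is at most $\lambda\bar\phi$, equals $\lambda\bar\phi$ for $|x|\le n$, and vanishes for $|x|\ge Cn$. The contribution of $\eps_n\one_B$ is at most $C\eps_n\one_{|x|\le C}$.

Write $\cB(\rho,\tilde\rho)=\int_0^T\!\int W*\rho(t)\,d\tilde\rho(t)\,dt$. The potentials $W*\bar\rho_n(t)$ are dominated by a fixed bounded function which vanishes at infinity. Since $\bar\phi\le C(1+|x|)^{1-N}$, it follows that $\cB(\bar\rho_n,\bar\rho_n)=o(n)$. We now integrate $J_n(\gamma)\le J_n(\bar\gamma)$ and use that the kernel $W$ is positive semidefinite:
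\begin{equation}\label{free}
\frac1C\int d(\gamma)^2\,d\pi_n\le\cB(\rho_n,\bar\rho_n)-\cB(\rho_n,\rho_n)\le\tfrac14\cB(\bar\rho_n,\bar\rho_n)=o(n).
\end{equation}

We claim that, for every continuous $\psi$ on $\R^N\times[0,T]$ with $|\psi(x,t)|\le C(1+|x|)^{-s}$,
\begin{equation}\label{frozen}
\int_0^T\!\!\int\psi\,d\rho_n(t)\,dt\longrightarrow\lambda\int_0^T\!\!\int\psi\,\bar\phi\,dx\,dt.
\end{equation}
As $s>1$, this holds for $\bar\rho_n$ by dominated convergence. It remains to show that the $\pi_n$-integral of $\Theta(\gamma)=\int_0^T|\psi(\xi,t)-\psi(\bar\xi,t)|\,dt$ tends to $0$. Fix $\delta\in(0,1)$ and let $c_1=1/(2\cosh T)$. We split the trajectories into three groups.
\begin{itemize}
\item Those which start in $B$ or satisfy $d>c_1n$ have total mass $o(1)$ by \eqref{free}, and $\Theta$ is bounded.
\item For all the others, $\xi\cdot e$ and $\bar\xi\cdot e$ increase with speed at least $c_1n$, where $e$ is the direction of the initial velocity. So $\Theta\le C/n$. Among them, those with $d>\delta$ have mass $o(n)$ by \eqref{free}, and contribute $o(1)$.
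\item The remaining ones have mass at most $Cn$. If $\omega_\psi$ is a modulus of continuity of $\psi$, they satisfy
\[
\Theta\le\frac Cn\int_\R\min\{\omega_\psi(\delta),(1+|y|)^{-s}\}\,dy.
\]
\end{itemize}
Letting $n\to\infty$ and then $\delta\to0$ proves \eqref{frozen}.

\emph{Step 4: the slow agents concentrate.} Let $J$ be the cost of Lemma \ref{well} and $\nu$ the uniform law on $B$. We check the assumptions of Lemma \ref{plans}-ii). Property (b) follows from \eqref{frozen}, applied to the function $\psi$ of \eqref{psi} with $\nu$ in place of $m_0$. For (a), let $\gamma_n\to\gamma$ and fix $k$. Then
\[
|W_k(\xi_n(t)-y)-W_k(\xi(t)-y)|\le C\|\xi_n-\xi\|_\infty(1+|y|)^{-s}.
\]
So \eqref{frozen} gives $\int_0^TW_k*\rho_n(t)(\xi_n(t))\,dt\to\lambda\int_0^TW_k*\bar\phi(\xi(t))\,dt$. Since $W\ge W_k$, letting $k\to\infty$ yields (a).

Let $\hat\pi_n$ be the restriction of $\pi_n$ to the curves starting in $B$, divided by $\eps_n|B|$. It is an optimal plan for $J_n$ starting from $\nu$. By Lemmas \ref{plans} and \ref{well}, $e_T\#\hat\pi_n$ converges narrowly to $\delta_0$. The supremum of its density therefore tends to infinity. Returning to the original variables,
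\[
\|m^n(T)\|_\infty\ge M_n^\kappa\eps_n|B|\,\|e_T\#\hat\pi_n\|_\infty\longrightarrow+\infty,
\]
whereas $m_0^n\le1$.
\end{proof}

\end{document}
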